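# A Short Proof of Sub-Linear Regret for Self-Improving Storage Control Under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

***Abstract*—A wind farm with a battery can learn how to operate it by re-estimating a storage value function as data arrive. Lu, Yi, Zhang, and Wu proposed such a self-improving algorithm and stated an expected regret of $\mathcal O(T/\sqrt[4]{N_s+T})$ over $T$ time slots with $N_s$ historical samples. This paper gives a short and complete proof of that bound, with regret measured against the optimal discounted controller. We make explicit the conditions behind the original argument: i.i.d. data with bounded prices and integrable mismatch, a fine discretization ($\sqrt{N_s+T}$ cells suffice), and quadratic growth of the one-shot objective. One variance estimate controls the value function, and one telescoping sum converts decision errors into regret. No concentration inequality, smoothness, convexity, or mixing is needed, and conversion losses are allowed. An example shows that the bound fails if the growth condition is dropped.**

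***Index Terms*—Wind power, storage control, online optimization, regret analysis.**

## I. Introduction

A wind farm pays a penalty whenever its delivery departs from its commitment. Storage can absorb part of the mismatch, but energy spent now is unavailable later, and its future worth depends on an unknown distribution of wind and prices.

Lu et al. [1] address this problem with the self-improving online storage control (SOSC) algorithm. In every slot, SOSC solves an empirical Bellman equation on a grid of state-of-charge (SoC) levels and acts greedily. Their main guarantee [1, Th. 5] is an expected regret of $\mathcal O(T/\sqrt[4]{N_s+T})$ when the grid is fine enough to be neglected.

The difficulty is that mistakes persist. After one wrong decision, the learner and the optimal controller hold different amounts of energy and continue to act differently. Since regret is an undiscounted sum, the discount ratio does not damp this effect.

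We resolve the difficulty with one observation. Suppose that optimal decisions are unique, and run two optimally controlled batteries on the same inputs. Then *their actions differ by exactly the amount by which their SoC gap shrinks*. A gap is therefore paid for at most once, however long it lasts.

### A. Related Works

The only earlier argument for the bound that we know of is the chain of proof sketches in [1, Apps. B–E]. It applies Hoeffding's inequality at each grid level and converts the tail bound into an expectation. It then compares three minimizers through a case analysis. Its separate discretization estimate assumes a Lipschitz gradient. Finally, it asserts without proof that the SoC difference between the two controllers has only a minor effect. We retain its plan of passing from value errors to decision errors. In contrast, we use only a variance bound, compare two minimizers directly, and prove the final step.

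Another line of work learns value functions in more general systems. Liang et al. analyze exploration-free learning in episodic models with exogenous inputs in [2]. Wang et al. use growth conditions to bound the discounted loss of a greedy policy in [3]. These criteria differ from the undiscounted, single-trajectory regret considered here.

Coupled trajectories are also a familiar tool. Agrawal and Jia bound the effect of the initial inventory under base-stock policies in [4], which is the closest precedent for our telescoping step. Asgari controls a storage tracking error through geometric leakage in [5, Lemma 5.3], whereas our battery does not leak. For convex costs, the policy shape that we need is well known from threshold policies [6] and proximal maps [7]. Conversion losses can destroy convexity here, so we derive this shape from uniqueness alone.

Our remaining tools are standard: span contraction [8], rounding to a grid [9], and the loss bound for greedy decisions [10].

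### B. Our Contributions

- *A Single Estimation Bound:* For i.i.d. data with bounded prices and integrable mismatch, we bound the sampling and discretization errors together, uniformly over the SoC.
- *A Pathwise Cost Comparison:* When optimal decisions are unique, we bound the extra cost of any controller by a constant times the sum of its one-step decision errors.
- *The Regret Bound and Its Hypothesis:* Under quadratic growth and with a fine grid, these two results give [1, Th. 5] with an explicit constant. We also show that growth cannot be replaced by mere uniqueness.

Section II sets up the model. Section III states the two ingredients, and Section IV states the regret bound. Section V examines the growth condition, and Section VI concludes. Full proofs appear in the Appendix.

## II. System Models

### A. One-Shot Decision Problem

We use the model of [1]. Each slot reveals $q=(p^+,p^-,\hat w,w)$, consisting of the surplus price, the shortage price, the commitment, and the generation $w\ge0$. The farm then either charges $v^+\le w$ or discharges $v^-$. The SoC changes by $\eta^+v^+-\eta^-v^-$, where $\eta^\pm>0$, and must stay in $[0,C]$.

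We take the next SoC as the decision. From SoC $x$, the feasible decisions are

$$A_q(x)=\big[0,\ \min\{C,\ x+\eta^+w\}\big]. \tag{1}$$

Choosing $y\in A_q(x)$ costs $h_q(y-x)$, where

$$h_q(u)=p^+\max\{w-\hat w-\phi(u),0\}+p^-\max\{\hat w-w+\phi(u),0\}. \tag{2}$$

Here $\phi(u)=u/\eta^+$ for $u\ge0$, and $\phi(u)=u/\eta^-$ for $u<0$.

*Assumption 1 (Data):* The $N_s\ge0$ historical samples and the online inputs $q_1,q_2,\ldots$ are i.i.d., with $|p^\pm|\le p_{\max}$ and $\mathbb E|w-\hat w|<\infty$.

Thus $h_q$ is piecewise linear with at most two breakpoints, and it is $K$-Lipschitz with $K=p_{\max}/\min\{\eta^+,\eta^-\}$. For a discount ratio $\gamma\in(0,1)$, define

$$(B_qf)(x)=\min_{y\in A_q(x)}\big\{h_q(y-x)+\gamma f(y)\big\}. \tag{3}$$

For constants $a$ and $b$, this definition gives

$$a\le f-\tilde f\le b\quad\Longrightarrow\quad \gamma a\le B_qf-B_q\tilde f\le\gamma b. \tag{4}$$

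*Lemma 1:* If $f$ is $K$-Lipschitz, then so is $B_qf$.

Hence $f\mapsto\mathbb E\,B_qf$ is a sup-norm contraction on the $K$-Lipschitz functions on $[0,C]$. Its fixed point is the storage value function of [1, Eq. (23)]:

$$F^*=\mathbb E\,B_qF^*. \tag{5}$$

The optimal online controller moves from $x$ to a minimizer $\pi_q(x)\in A_q(x)$ of the one-shot objective

$$\Phi_q(x,y)=h_q(y-x)+\gamma F^*(y). \tag{6}$$

### B. Self-Improving Algorithm

Let $B^M_q$ be the operator (3) with $x$ and $y$ restricted to the grid $\{0,C/M,\ldots,C\}$. It satisfies (4) on the grid. Given samples $q^1,\ldots,q^n$, the estimate $\hat F$ is the unique solution of

$$\hat F=\frac1n\sum_{i=1}^nB^M_{q^i}\hat F \tag{7}$$

on the grid, extended to $[0,C]$ by linear interpolation.

At time $t$, SOSC [1, Alg. 4] computes this estimate $\hat F_t$ from all $N_s+t$ samples, including $q_t$. We allow the discretization level $M_t$ to be constant or to follow a fixed schedule. With any measurable tie-breaking rule, SOSC selects

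$$x_{t+1}\in\arg\min_{y\in A_{q_t}(x_t)}\big\{h_{q_t}(y-x_t)+\gamma\hat F_t(y)\big\}. \tag{8}$$

### C. Regret and Growth Condition

The optimal controller follows its own trajectory, with $x_1^*=x_1$ and $x^*_{t+1}=\pi_{q_t}(x^*_t)$. Write $c_t=h_{q_t}(x_{t+1}-x_t)$ and $c^*_t=h_{q_t}(x^*_{t+1}-x^*_t)$.

*Definition 1 (Expected Regret):* The expected regret over $T$ slots is

$$\mathcal R_T=\mathbb E\sum_{t=1}^T(c_t-c_t^*). \tag{9}$$

*Remark:* The formula printed in [1, Def. 1] subtracts the minimum of the current penalty, which taken literally is zero. The accompanying text, the limit [1, Eq. (55)], and the proof [1, Apps. D–E] all use the optimal online controller as the benchmark. We follow them.

*Assumption 2 (Quadratic Growth):* There is $\mu>0$ such that, for almost every $q$, all $x\in[0,C]$, and all $y\in A_q(x)$,

$$\Phi_q(x,y)-\Phi_q(x,\pi_q(x))\ge\frac\mu2\,|y-\pi_q(x)|^2. \tag{10}$$

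*Remark:* This condition is absent from the statement of [1, Th. 5], but its proof relies on such a condition. In [1, Eqs. (76)–(77)], value errors become decision errors through a factor $\sqrt{4\gamma/\mu}$, with $\mu$ undefined. This is the factor given by $\mu$-strong convexity of $\Phi_q(x,\cdot)$, which implies (10).

In fact, (10) is the weakest condition that supports this conversion. Suppose that, for every $\epsilon\ge0$, perturbing $F^*$ by at most $\epsilon$ keeps all minimizers within $\sqrt{4\gamma\epsilon/\mu}$ of $\pi_q(x)$. Let $2\gamma\epsilon$ be the left side of (10). Lowering $F^*$ by $\epsilon$ at $y$ and raising it by $\epsilon$ elsewhere makes $y$ a minimizer, and (10) follows.

## III. Regret Analysis: The Two Ingredients

In this section, we first bound the error of the estimated value function. We then bound the total cost of a sequence of wrong decisions.

### A. Value Function Estimation

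Adding a constant to a value function changes no decision. We therefore measure errors by the span, $\operatorname{sp}f=\max_{[0,C]}f-\min_{[0,C]}f$.

*Theorem 1 (Price of Estimation):* Under Assumption 1, the estimate with $n$ samples and level $M$ satisfies

$$\mathbb E\operatorname{sp}(\hat F-F^*)\le\frac{KC}{1-\gamma}\left(\frac1{\sqrt n}+\frac2M\right). \tag{11}$$

The bound covers all SoC values at once. It can thus be applied to the decision (8), even though $x_t$, $q_t$, and $\hat F_t$ are dependent.

### B. Propagation of Decision Errors

Let $u_q(x)=\pi_q(x)-x$ denote the optimal change of SoC. Call $q$ *regular* if $\Phi_q(x,\cdot)$ has a unique minimizer on $A_q(x)$ for every $x$. Under Assumption 2, almost every $q$ is regular.

*Lemma 2 (Gap Conservation):* If $q$ is regular, then for all $x,x'\in[0,C]$,

$$|u_q(x)-u_q(x')|+|\pi_q(x)-\pi_q(x')|=|x-x'|. \tag{12}$$

In words, each unit of SoC gap is either spent on a different action now or carried into the next slot. Summing over time gives the following deterministic result.

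*Theorem 2 (Price of Mistakes):* Let $q_1,\ldots,q_T$ be regular. For any feasible trajectory with $x_1=x_1^*$, put $e_t=|x_{t+1}-\pi_{q_t}(x_t)|$. Then

$$\sum_{t=1}^T|c_t-c^*_t|\le2K\sum_{t=1}^Te_t. \tag{13}$$

The left side compares two different trajectories, while the right side only compares decisions taken from the same SoC.

## IV. Regret Analysis: The Self-Improving Algorithm

Quadratic growth bounds $e_t$ by a multiple of the square root of the estimation error. This links Theorems 1 and 2 and yields the main result.

*Theorem 3 (Regret of SOSC):* Let Assumptions 1 and 2 hold, and set $\Lambda=\sqrt{\gamma K^3C/(\mu(1-\gamma))}$. Then

$$\mathcal R_T\le\mathbb E\sum_{t=1}^T|c_t-c_t^*|\le\sqrt8\,\Lambda\sum_{t=1}^T\left(\frac1{\sqrt{N_s+t}}+\frac2{M_t}\right)^{1/2}. \tag{14}$$

In particular, if $M_t\ge\sqrt{N_s+t}$ for all $t\le T$, then

$$\mathcal R_T\le\frac{7\Lambda\,T}{\sqrt[4]{N_s+T}}. \tag{15}$$

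If $M_t\ge\sqrt{N_s+t}$ for all $t$, then also $\sum_{t\le T}|c_t-c_t^*|=o(T)$ almost surely.

Inequality (15) is the bound of [1, Th. 5]. That theorem neglects discretization by taking $M$ very large [1, footnote 6], and we see that any constant $M\ge\sqrt{N_s+T}$ is enough. The last assertion gives the asymptotic optimality in [1, Eq. (55)]: the ratio of the accumulated costs tends to one whenever the optimal cost grows linearly.

*Remark:* For coarser grids, (14) has an additional term of order $T/\sqrt M$. We do not claim the $T/M$ dependence that [1, Th. 4] states for the algorithm without online updates.

## V. Role of the Growth Condition

Assumption 2 can be checked from the model data, as two cases illustrate.

- *Lossy Storage with a Small Discount Ratio:* Suppose that $p^\pm/\max\{\eta^+,\eta^-\}\ge m>\gamma K$. Then $\Phi_q(x,\cdot)$ rises at rate at least $m-\gamma K$ on either side of the feasible decision with the smallest mismatch. Hence (10) holds with $\mu=2(m-\gamma K)/C$, although $h_q$ may be nonconvex.
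- *Lossless Storage with Any Discount Ratio:* Suppose that $\eta^\pm=1$, $p^\pm>0$, and $w\ge C$. Let $d=w-\hat w$ be independent of the prices, with density at least $\rho>0$ on $[-C,C]$. Here $B_q$ preserves convexity, so $B_qF^*(x)=\psi(x+d)$ for a convex $\psi$ that depends on $q$ only through the prices. The slope of $\psi$ is $-p^-$ to the left of $0$ and $p^+$ to the right of $C$. Averaging over $q$ gives $(F^*)''\ge\rho\,\mathbb E(p^++p^-)$, so (10) holds with $\mu=\gamma\rho\,\mathbb E(p^++p^-)$.

On the other hand, the assumption cannot simply be deleted.

*Proposition 1:* There is an instance with bounded i.i.d. data in which almost every $q$ is regular, yet $\mathcal R_T=\Omega(T^{7/8})$ for every fixed $N_s$ and all discretization levels.

## VI. Conclusion

We have proved the $\mathcal O(T/\sqrt[4]{N_s+T})$ regret bound for self-improving storage control under Assumptions 1 and 2 with a fine grid. The proof reduces to a variance estimate and a telescoping sum. Since Theorem 2 holds path by path, an extension to temporally correlated wind, with the same benchmark, would require only a replacement for Theorem 1.

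## Appendix

### A. Proof of Lemma 1

Let $y$ attain $B_qf(x)$, and put $y'=\min\{y,x'+\eta^+w\}\in A_q(x')$. Either $y'=y$, or $0<y-y'\le x-x'$. In both cases,

$$|(y'-x')-(y-x)|+|y'-y|=|x-x'|.$$

Both $h_q$ and $\gamma f$ are $K$-Lipschitz, so $B_qf(x')\le B_qf(x)+K|x-x'|$. Exchanging $x$ and $x'$ finishes the proof. ■

### B. Proof of Theorem 1

Write $\delta=C/M$, and let $\operatorname{sp}_M$ denote the span over the grid. Put

$$G=\hat F-F^*,\qquad Z=\frac1n\sum_{i=1}^nB_{q^i}F^*-F^*.$$

By (5) and Lemma 1, the increment of $Z$ across one grid cell is the centered average of $n$ i.i.d. variables bounded by $K\delta$ in absolute value. Its standard deviation, and hence its expected absolute value, is at most $K\delta/\sqrt n$. Summing over the $M$ cells gives

$$\mathbb E\operatorname{sp}_MZ\le KC/\sqrt n. \tag{16}$$

Rounding a decision down to the grid keeps it feasible, so $0\le B^M_qF^*-B_qF^*\le(1+\gamma)K\delta$ on the grid. By (7), we also have $G-Z=\frac1n\sum_i(B^M_{q^i}\hat F-B_{q^i}F^*)$ there. Hence (4), applied to $B_q^M$, gives at every grid point

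$$\gamma\min_{\rm grid}G\ \le\ G-Z\ \le\ \gamma\max_{\rm grid}G+(1+\gamma)K\delta.$$

It follows that $(1-\gamma)\operatorname{sp}_MG\le\operatorname{sp}_MZ+(1+\gamma)K\delta$.

Finally, the $K$-Lipschitz function $F^*$ is within $K\delta/2$ of its linear interpolant. Therefore

$$\operatorname{sp}G\le\operatorname{sp}_MG+K\delta\le\frac{\operatorname{sp}_MZ+2K\delta}{1-\gamma}.$$

Taking expectations and using (16) proves (11). ■

### C. Proof of Lemma 2

We drop the subscript $q$. The objective and the endpoints of $A(x)$ are continuous, so any limit of minimizers is a minimizer. By compactness and uniqueness, $\pi$ is continuous. Let $S$ be the finite set consisting of $\eta^+w$ and the breakpoints of $h$.

Suppose that $u(x)\notin S$. Take $x'$ close to $x$, and put $y=\pi(x)$ and $y'=\pi(x')$. By continuity, the four numbers $y-x$, $y'-x'$, $y'-x$, and $y-x'$ lie in one interval below $\eta^+w$ on which $h$ is affine. Swapping the two decisions is therefore feasible, and

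$$\Phi(x,y')+\Phi(x',y)=\Phi(x,y)+\Phi(x',y').$$

Both terms on the right are minimal, so $y'$ is also optimal at $x$. Uniqueness gives $y'=y$.

Thus $\pi$ is constant on each component of the relatively open set $\{x:u(x)\notin S\}$. A component $(a,b)$ containing neither $0$ nor $C$ has length $u(a)-u(b)$, a positive difference of two elements of $S$. So there are finitely many components. On each remaining interval, $u$ is continuous with values in $S$, and hence constant.

Consequently, $\pi$ is continuous and piecewise linear with slopes $0$ and $1$. For $x\ge x'$, this gives $0\le\pi(x)-\pi(x')\le x-x'$, which is (12). ■

### D. Proof of Theorem 2

Let $D_t=|x_t-x^*_t|$. The Lipschitz bound on $h_{q_t}$ and the triangle inequality give

$$|c_t-c_t^*|\le K\big(e_t+|u_{q_t}(x_t)-u_{q_t}(x^*_t)|\big),$$

$$D_{t+1}\le e_t+|\pi_{q_t}(x_t)-\pi_{q_t}(x^*_t)|.$$

Add $K$ times the second inequality to the first and apply (12):

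$$|c_t-c_t^*|\le2Ke_t+K(D_t-D_{t+1}).$$

Summing over $t$ proves (13), because $D_1=0$ and $D_{T+1}\ge0$. ■

### E. Proof of Theorem 3

Put $G_t=\hat F_t-F^*$. By (8), $x_{t+1}$ minimizes $\Phi_{q_t}(x_t,\cdot)+\gamma G_t$. Comparing it with $\pi_{q_t}(x_t)$ and using (10), we obtain

$$\frac\mu2e_t^2\le\Phi_{q_t}(x_t,x_{t+1})-\Phi_{q_t}(x_t,\pi_{q_t}(x_t))\le\gamma\operatorname{sp}G_t.$$

Jensen's inequality gives $\mathbb Ee_t\le(2\gamma\,\mathbb E\operatorname{sp}G_t/\mu)^{1/2}$. Theorems 1 and 2 now yield (14).

If $M_t\ge\sqrt{N_s+t}$, the $t$-th summand on the right of (14) is at most $\sqrt3\,(N_s+t)^{-1/4}$. Since $N_s+t\ge(t/T)(N_s+T)$,

$$\sum_{t=1}^T(N_s+t)^{-1/4}\le\Big(\frac T{N_s+T}\Big)^{1/4}\sum_{t=1}^Tt^{-1/4}\le\frac{4T}{3\sqrt[4]{N_s+T}}.$$

As $\frac43\sqrt{24}<7$, this proves (15).

If the grid condition holds for all $t$, then $\mathbb Ee_t=\mathcal O(t^{-1/4})$, so $\sum_te_t/t<\infty$ almost surely. Kronecker's lemma gives $\sum_{t\le T}e_t=o(T)$, and (13) proves the last assertion. ■

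### F. Proof of Proposition 1

Take $C=\eta^\pm=w=1$, $\hat w=2$, $p^+=0$, and $\gamma=1/2$. Let the shortage price $p$ be $1-U^4$ or $3+U^4$ according to a fair coin, where $U$ is independent of the coin and uniform on $(0,1)$. Then $\mathbb Ep=2$, $A_q(x)=[0,1]$, and $h_q(y-x)=p(1+y-x)$.

For every $f$, both $B_qf$ and $B_q^Mf$ are affine with slope $-p$. Hence $F^*$ has slope $-2$, and $\hat F_t$ has slope $-\bar p_t$, where $\bar p_t$ is the mean of the $n=N_s+t$ observed prices.

The optimal controller thus minimizes $(p_t-1)y$. Its unique decision is to fill the storage if $p_t<1$ and to empty it if $p_t>3$. SOSC minimizes $(p_t-\bar p_t/2)y$, so it also empties the storage if $p_t>3$. Therefore $D_{t+1}=x^*_{t+1}-x_{t+1}$ lies in $[0,1]$ and vanishes unless $p_t<1$.

We have $c_t-c_t^*=p_t(D_t-D_{t+1})$, where $p_t$ is independent of $D_t$ and $D_1=0$. Hence

$$\mathcal R_T=\sum_{t=1}^T\mathbb E\big[(2-p_t)D_{t+1}\big]-2\,\mathbb ED_{T+1}\ge\sum_{t=1}^T\mathbb ED_{t+1}-2.$$

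The event $1-n^{-1/2}<p_t<1$ has probability $\frac12n^{-1/8}$. Independently, the other $n-1$ prices have mean at most $2-2n^{-1/2}$ with a probability that tends to a positive limit, by the central limit theorem. When both events occur, $\bar p_t<2p_t$, and so $D_{t+1}=1$. Thus $\mathbb ED_{t+1}=\Omega(n^{-1/8})$, and summing over $t$ gives the claim. ■
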